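# On the Length of Inexact Descent Curves: the Precision Threshold for λ-Eels

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded steepest descent curves of quasi-convex functions have finite length. If the descent inequality holds only up to a relative error λ, the time-reversed curve is a λ-eel in the sense of Daniilidis, Deville and Durand-Cartagena. They constructed a bounded eel of infinite length in $\mathbb R^3$ for $\lambda=1/\sqrt5$. They left open whether any positive error is harmless, and what happens in $\mathbb R^d$ for $1/d\le\lambda<1/\sqrt5$. We answer both questions for eels. The critical error $\lambda_d$ is positive, and it is smaller than $1/d$ for every $d\ge3$. It is in fact exponentially small:
$$d-O(\log d)\le\log_2(1/\lambda_d)\le1.272\,d+O(\log d).$$
The main construction has a parallel in the analysis of low-precision gradient descent: a gradient error $R$ and an update error $S$ act as a single error $R+S/\eta$, where η is the step size.

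## 1 Introduction

Gradient methods are increasingly run in number formats with few significant bits, so it is natural to ask which properties of exact descent survive a small relative error. One such property is finite length, which forces a trajectory to converge. For a quasi-convex loss it follows from one inequality: the gradient has a nonpositive inner product with the direction to every later point of the trajectory. With errors, we only know that the cosine of this angle is at most some $\lambda>0$.

Daniilidis, Deville and Durand-Cartagena (2019) studied the curves that satisfy this weaker inequality, with time reversed, and called them λ-eels. Let $\lambda_d$ be the infimum of the errors λ for which $\mathbb R^d$ contains a bounded λ-eel of infinite length. They proved $\lambda_2=1$ and $\lambda_3\le1/\sqrt5$. Their Remark 4.3 leaves open whether $\lambda_3>0$, and their introduction records the range $1/d\le\lambda<1/\sqrt5$, $d\ge3$, as unknown. We prove that, for every $d\ge3$,
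$$\frac{(1+\sqrt2)^{-d}}{3(d+2)^{7/2}}\ \le\ \lambda_d\ \le\ \min\left\{\frac1{\sqrt{11\cdot2^{d-3}}},\ \frac{128\,d^2}{2^d}\right\}\ <\ \frac1d. \tag{1}$$
So infinite length occurs throughout the unknown range, and the number of bits needed to exclude it grows linearly with the dimension.

A related error model appears in the work of Cacciola et al. (2023) on the low-precision update
$$w_{k+1}=w_k-\eta\left(\frac{g_k}{\|g_k\|}+r_k\right)+s_k,\qquad\|r_k\|\le R,\quad\|s_k\|\le S.$$
They treat the two errors as one perturbation, of size $R+S/\eta$, of the unit quasi-subgradient. A large step therefore hides the update error, at the price of larger oscillations. Our construction has a similar structure. An arbitrary prescribed motion plays the role of the update error. We hide it behind an oscillation of very small amplitude, whose speed η can be nearly doubled with each added dimension.

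Section 2 reviews earlier work and Section 3 fixes the definitions. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Related works

For $\lambda=0$, eels are the time reversals of self-contracted curves (Daniilidis, Ley and Sabourau, 2010). Manselli and Pucci (1991) bounded their length through the mean width of the convex hull. Daniilidis et al. (2015) and Longinetti et al. (2015) removed the regularity assumptions, and Stepanov and Teplitskaya (2017) treated arbitrary norms. Gupta et al. (2021) obtained the bound $2^{O(d\log d)}$ for gradient descent.

We also recall an informal announcement by S. Bubeck, concerning unpublished work with Angel, Merchán and Nazarov, of singly exponential upper and lower bounds for $\lambda=0$. We claim no novelty for that case, including Lemmas A.1 and A.5, which we prove for completeness.

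For $\lambda>0$, the closest work is Daniilidis et al. (2019). Besides eels, they study the smaller class of λ-curves, which satisfy
$$\|x(t_1)-x(t_2)\|\le\|x(t_1)-x(t_3)\|+\lambda\|x(t_2)-x(t_3)\|\qquad(t_1\le t_2\le t_3).$$
They show that bounded continuous λ-curves have finite length when $\lambda<1/d$. Durand-Cartagena and Tyson (2025) study this class in metric spaces. These results do not cover eels, for which we know of no earlier finite-length theorem with $\lambda>0$ and $d\ge3$.

Our lower bound on $\lambda_d$ uses the mean width method and three elementary estimates from Daniilidis et al. (2019, Proposition 2.4 and Lemmas 3.1 and 4.1). The new step is an induction in which a length bound and an angle bound sustain each other. Our three-dimensional example refines their nested helices. Winding a curve in fresh directions at a very small scale goes back to Nash (1954).

The analysis of Cacciola et al. (2023) builds on Kiwiel (2001) and Hu et al. (2015). It concerns the attainable loss value and does not consider length.

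## 3 Preliminaries

### 3.1 Eels

Let $J$ be an interval and let $x:J\to\mathbb R^d$ be continuous and injective. A *forward secant* at $t$ is a limit of the unit vectors in the directions $x(t_k)-x(t)$, where $t_k\downarrow t$.

**Definition 3.1.** The curve $x$ is a *λ-eel* if, for all $s<t$ and every forward secant $q$ at $t$,
$$\langle q,x(s)-x(t)\rangle\le\lambda\|x(s)-x(t)\|.$$

Daniilidis et al. (2019) call this the λ-cone property, and reserve the word eel for curves with a nonzero right derivative. Our length bound holds for all continuous curves and our examples have nonzero right derivatives, so (1) holds under either convention.

A *smooth embedded curve* is a $C^\infty$ curve with nonzero derivative that is a homeomorphism onto its image. We identify $\mathbb R^2$ with $\mathbb C$.

### 3.2 Approximate quasi-convexity

**Definition 3.2.** A $C^1$ function $f$ is *ρ-quasi-convex* if $f(w')<f(w)$ implies
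$$\langle\nabla f(w),w'-w\rangle\le\rho\,\|\nabla f(w)\|\,\|w'-w\|.$$

Quasi-convex functions satisfy this with $\rho=0$. Consider a $C^1$ trajectory that avoids critical points and satisfies
$$\dot w=-\hat g,\qquad\hat g=\frac{\nabla f(w)}{\|\nabla f(w)\|}+r,\qquad\|r\|\le R,\qquad\rho+R<1. \tag{2}$$
The loss decreases strictly, and $\hat g$ makes an angle of at most $\arcsin R$ with the gradient. The cosine between $\hat g$ and the direction to a later point is thus at most $\sin(\arcsin\rho+\arcsin R)\le\rho+R$. Hence $t\mapsto w(-t)$ is a $(\rho+R)$-eel.

### 3.3 Solid angles

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. The dual of a closed convex cone $K$ is $K^*=\{y:\langle y,z\rangle\ge0\text{ for all }z\in K\}$. Put
$$\omega_d=\inf\{\gamma_d(K):K^*\subset K\}.$$
The orthant shows that $\omega_d\le2^{-d}$, and Lemma A.1 shows that $\omega_d\ge(1+\sqrt2)^{-d}$.

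## 4 Main results

### 4.1 Finite length

We first show that every dimension tolerates a positive error. Local rectifiability is not assumed.

**Theorem 4.1.** *Let $d\ge2$ and $\lambda<\bar\lambda:=\omega_d/\big(3(d+2)^{7/2}\big)$. Every λ-eel $x:J\to\mathbb R^d$ satisfies, for all $a<b$ in $J$,*
$$\operatorname{length}(x|_{[a,b]})\le\frac{3(d+2)^{3/2}}{\omega_d}\,\|x(b)-x(a)\|.$$

The proof is in Appendix A.1. Together with Section 3.2, the theorem gives the following.

**Corollary 4.1.1.** *If $f$ is ρ-quasi-convex on $\mathbb R^d$ and $\rho+R<\bar\lambda$, then every bounded trajectory of (2) has finite length and converges.*

### 4.2 Infinite length

In the opposite direction, eels with an exponentially small error can follow any curve.

**Theorem 4.2.** *Let $m\ge2$ be an integer and $k=m+2\lceil\log_2m\rceil$. For every smooth embedded curve $x:J\to\mathbb R^n$ and every $\varepsilon>0$, there is a $C^1$ curve $X:J\to\mathbb R^{n+k}$ with nonzero derivative that is a $2^{3-m}$-eel and satisfies*
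$$\|X(t)-(x(t),0)\|\le\varepsilon\qquad(t\in J).$$

**Corollary 4.2.1.** *For all $d\ge2$, we have $\lambda_d\le128\,d^2\,2^{-d}$.*

Both proofs are in Appendix A.2.

**Remark.** Up to polynomial factors, $\lambda_d$ lies between $\omega_d$ and $2^{-d}$. The exponential gap in (1) therefore comes entirely from our estimate of $\omega_d$. Determining $\omega_d$ is a case of the spherical Blaschke–Lebesgue problem (see Bezdek, 2021), which we do not address.

A separate construction covers small dimensions.

**Theorem 4.3.** *Let $d\ge3$ and $\lambda>(11\cdot2^{d-3})^{-1/2}$. There is a bounded piecewise smooth λ-eel $(-\infty,0]\to\mathbb R^d$ that has infinite length and no limit at $-\infty$.*

The proof is in Appendix A.3, which also gives a variant of infinite length on a compact interval. Since $11\cdot2^{d-3}>d^2$ for $d\ge3$, this completes (1).

## 5 Examples

### 5.1 Distorted weights

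Let $f(w)=\phi(w+e(w))$, where φ is $C^1$ and quasi-convex, and $e$ is a $C^1$ map with $\|De\|\le\delta<1/2$. Put $g=\nabla\phi(w+e(w))$. If $f(w')<f(w)$, quasi-convexity gives $\langle g,w'-w\rangle\le\delta\|g\|\|w'-w\|$. Also $\|\nabla f(w)-g\|\le\delta\|g\|$.

Adding angles as in Section 3.2 shows that $f$ is $2\delta$-quasi-convex. Corollary 4.1.1 applies when $2\delta+R<\bar\lambda$. The sublevel sets of $f$ need not be convex, and no bound on their curvature is required.

### 5.2 Number formats

The table gives a dimension in which a bounded eel of infinite length exists, with λ equal to the unit roundoff of a common format. The last two rows use Theorem 4.2 with a planar spiral as the base curve.

| Format | λ | Dimension | Result used |
|---|---|---|---|
| bfloat16 | $2^{-8}$ | 16 | Theorem 4.3 |
| single | $2^{-24}$ | 39 | Theorem 4.2, $m=27$ |
| double | $2^{-53}$ | 70 | Theorem 4.2, $m=56$ |

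These examples limit what can be deduced from the perturbed descent inequality alone. We do not claim that they are trajectories of exactly quasi-convex losses.

## 6 Conclusion

Bounded λ-eels have finite length for small positive λ in every dimension. For $d\ge3$, they can have infinite length for every $\lambda\ge1/d$. Up to logarithmic terms, the precision at which the behaviour changes lies between $d$ and $1.272\,d$ bits. We have not determined the exact coefficient of $d$, nor the value of $\lambda_3$, for which our bounds give $8\cdot10^{-5}<\lambda_3\le1/\sqrt{11}$.

# Supplementary Materials

## A Proofs

Two lemmas prepare the proof of Theorem 4.1. The first adapts the argument of Rogers and Shephard (1957).

**Lemma A.1.** $\omega_d\ge(1+\sqrt2)^{-d}$.

*Proof.* Let $K^*\subset K$. Moreau's decomposition writes each $g\in\mathbb R^d$ as $g=a-b$, with $a\in K$, $b\in K^*\subset K$ and $a\perp b$. Hence $K$ spans $\mathbb R^d$, so $\gamma_d(K)>0$. Also $\|a+b\|=\|g\|$.

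For each $c\in K$, the pair $(a+c,b+c)$ lies in $K\times K$ and has difference $g$. By Fubini's theorem,
$$\gamma_d(K)^2\ge(2\pi)^{-d}\int_{\mathbb R^d}\int_K e^{-(\|a+c\|^2+\|b+c\|^2)/2}\,dc\,dg.$$
The exponent is controlled by
$$\|a+c\|^2+\|b+c\|^2\le\|g\|^2+2\|c\|^2+2\|g\|\|c\|\le\left(1+\tfrac1{\sqrt2}\right)\|g\|^2+(2+\sqrt2)\|c\|^2.$$
The last two coefficients have product $(1+\sqrt2)^2$. Rescaling $g$ and $c$ gives $\gamma_d(K)^2\ge(1+\sqrt2)^{-d}\gamma_d(K)$. ∎

For a bounded nonempty set $E$, define
$$W(E)=d^{-1/2}\,\mathbb E\sup_{a\in E}\langle g,a\rangle,\qquad g\sim\gamma_d.$$
The functional $W$ is monotone, vanishes on points, and is at most the radius of any ball containing $E$. Put $\mu=1/(d(d+2))$.

**Lemma A.2.** *Suppose that $D=\operatorname{dist}(y,E)>0$ and that the unit vectors $u_a=(y-a)/\|y-a\|$, $a\in E$, have pairwise inner products at least $-\mu$. Then*
$$W(E\cup\{y\})-W(E)\ge0.6\,\omega_d\,(d+2)^{-3/2}D.$$

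*Proof.* A convex combination of at most $d+1$ of the $u_a$ has squared norm at least
$$\frac{1+\mu}{d+1}-\mu=\frac1{d+2}.$$
By Carathéodory's theorem and separation, there is a unit vector $v$ with $\langle v,u_a\rangle\ge(d+2)^{-1/2}$ for all $a$.

Let $M=(I+vv^\top/d)^{1/2}$. Then $\langle Mu_a,Mu_{a'}\rangle\ge0$, so the cone $K_0=\{g:\langle g,Mu_a\rangle\ge0\text{ for all }a\}$ contains its dual. Put $K=MK_0=\{g:\langle g,u_a\rangle\ge0\text{ for all }a\}$. Since $\det M\ge1$ and $\|M\|^2=1+1/d$,
$$\gamma_d(K)\ge(1+1/d)^{-d/2}\gamma_d(K_0)\ge0.6\,\omega_d.$$

If $g\in tv+K$ with $t\ge0$, then $\langle g,y-a\rangle\ge tD/\sqrt{d+2}$ for all $a\in E$. Therefore
$$\sqrt d\,\big(W(E\cup\{y\})-W(E)\big)=\mathbb E\Big[\inf_{a\in E}\langle g,y-a\rangle\Big]_+\ge\frac D{\sqrt{d+2}}\int_0^\infty\gamma_d(tv+K)\,dt.$$
Because $K$ is a cone, $\mathbb E[\|g\|\mid g\in K]\le\sqrt d$. Jensen's inequality then gives
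$$\gamma_d(tv+K)\ge\gamma_d(K)\,e^{-t\sqrt d-t^2/2}.$$
The standard Mills ratio bound $\int_0^\infty e^{-t\sqrt d-t^2/2}\,dt\ge\sqrt d/(d+1)$ finishes the proof. ∎

### A.1 Proof of Theorem 4.1

Put $B=2(d+2)^{3/2}/\omega_d$. We will use
$$B\ge64,\qquad\tfrac32\bar\lambda B=(d+2)^{-2}\le\mu,\qquad\bar\lambda B\le\tfrac1{24},\qquad\sqrt{1-\bar\lambda^2}\ge0.99.$$

**An inscribed polygon.** Fix a finite partition of $[a,b]$, and let $a\le t<b$. By compactness of the sphere, the unit chord from $x(t)$ to $x(t')$ is within $\bar\lambda-\lambda$ of a forward secant whenever $t'>t$ is close enough to $t$. For such $t'$,
$$\langle x(t')-x(t),x(s)-x(t)\rangle\le\bar\lambda\,\|x(t')-x(t)\|\,\|x(s)-x(t)\|\qquad(s\le t). \tag{3}$$

Define times $t_\nu$ by transfinite recursion, starting from $t_0=a$. If $t_\nu<b$, choose $t_{\nu+1}>t_\nu$ so that (3) holds and the next partition point is not passed. At limit ordinals take the supremum. The recursion reaches $b$ at a countable ordinal and visits every partition point.

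Write
$$x_\nu=x(t_\nu),\qquad\delta_\nu=\|x_{\nu+1}-x_\nu\|,\qquad\ell(\alpha,\nu)=\sum_{\alpha\le\xi<\nu}\delta_\xi\in[0,\infty].$$
For $\alpha<\nu$, projecting on the direction of $x_\nu-x_\alpha$ and using (3) gives
$$\|x_{\nu+1}-x_\alpha\|\ge\|x_\nu-x_\alpha\|-\bar\lambda\delta_\nu.$$
This is trivial for $\alpha=\nu$. Induction on ν, with continuity of $x$ at limit ordinals, yields for $\alpha\le\beta\le\nu$
$$\|x_\nu-x_\alpha\|\le\ell(\alpha,\nu),\qquad\|x_\beta-x_\alpha\|\le\|x_\nu-x_\alpha\|+\bar\lambda\,\ell(\beta,\nu). \tag{4}$$

**The induction claim.** Let $E_{\alpha,\nu}=\{x_\xi:\alpha\le\xi\le\nu\}$. We prove by induction on ν that
$$\ell(\alpha,\nu)\le B\,W(E_{\alpha,\nu})\qquad\text{for all }\alpha\le\nu. \tag{5}$$
If (5) holds at ν, then $\ell(\alpha,\nu)$ is finite. By (4), $E_{\alpha,\nu}$ lies in the ball about $x_\alpha$ of radius $\|x_\nu-x_\alpha\|+\bar\lambda\ell(\alpha,\nu)$. Since $\bar\lambda B\le1/24$, statement (5) therefore implies
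$$\ell(\alpha,\nu)\le\tfrac{24}{23}B\,\|x_\nu-x_\alpha\|. \tag{6}$$
Statement (5) is trivial at $\nu=0$, and it passes to limit ordinals because $W$ is monotone.

**The successor step.** Assume (5) at ν, and let $y=x_{\nu+1}$. For $\beta\le\nu$, expanding $\|y-x_\beta\|^2$ and using (3) gives
$$\|y-x_\beta\|\ge\sqrt{1-\bar\lambda^2}\,\max\{\delta_\nu,\|x_\nu-x_\beta\|\}. \tag{7}$$
By (6) and (7),
$$\ell(\beta,\nu+1)\le\frac{\frac{24}{23}B+1}{0.99}\,\|y-x_\beta\|\le\tfrac32B\,\|y-x_\beta\|.$$
Now (4), applied at $\nu+1$, gives for $\alpha\le\beta\le\nu$
$$\|x_\beta-x_\alpha\|\le\|y-x_\alpha\|+\mu\|y-x_\beta\|.$$
Squaring and using the law of cosines, we find that the cosine between $y-x_\alpha$ and $y-x_\beta$ is at least $-\mu$. Lemma A.2 therefore applies to each $E_{\alpha,\nu}$, with $D\ge0.99\,\delta_\nu$ by (7). It gives
$$W(E_{\alpha,\nu+1})-W(E_{\alpha,\nu})\ge\delta_\nu/B,$$
which proves (5) at $\nu+1$.

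By (4) and (6), the sum of the chords of the given partition is at most $\frac{24}{23}B\|x(b)-x(a)\|$. Taking the supremum over partitions proves the theorem. ∎

### A.2 Proof of Theorem 4.2

#### A.2.1 Framed curves and the plan of the proof

We keep the velocity separate from the vector that plays the role of the unit quasi-subgradient. A *framed curve of type $(R,c)$*, where $R>0$ and $0<c\le1$, is a smooth embedded curve $x$ with a smooth unit vector field $u$ such that
$$\langle u(t),x(s)-x(t)\rangle\le R\|x(s)-x(t)\|\quad(s<t),\qquad\langle u,x'\rangle\ge c\|x'\|.$$
We always reparametrize so that $\langle u,x'\rangle=1$, which gives $\|x'\|\le1/c$. Every smooth embedded curve, framed by its unit tangent, has type $(1,1)$.

The construction has three stages.

1. Two extra dimensions reduce $R$ to $2^{-m}$, but make $c$ exponentially small.
2. Each further pair of dimensions takes a square root of $3c$. After about $\log_2m$ pairs, the sideways motion $x'-u$ has norm at most a constant $S$.
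3. The last $m$ dimensions supply an oscillation of speed $\eta\approx2^m$. The resulting error is essentially $R+S/\eta$.

All three stages use the same operation. A *pattern* consists of bounded functions $\sigma,\alpha:\mathbb R\to\mathbb R$ and $h,p:\mathbb R\to\mathbb R^j$, with σ and $h$ Lipschitz and piecewise $C^1$. We require that, for some $\kappa>0$, we have $\alpha\ge\kappa$ and
$$\alpha(t)\big[t-s+\sigma(t)-\sigma(s)\big]+\langle p(t),h(t)-h(s)\rangle\ge\kappa(t-s)\qquad(s<t). \tag{8}$$
At corners, derivatives are taken from the right.

#### A.2.2 Three lemmas

**Lemma A.3 (winding).** *Let $(x,u)$ have type $(R,c)$, fix a pattern, and let $\varepsilon>0$. There are smooth functions $A>0$ and θ, with $\theta'=1/A$, such that*
$$X=\big(x+A\,\sigma(\theta)\,u,\ A\,h(\theta)\big),\qquad U=\big(\alpha(\theta)\,u,\ p(\theta)\big)$$
*have the following properties.*

1. *$X$ is a homeomorphism onto its image, $X'\ne0$, and $\|X-(x,0)\|\le\varepsilon$.*
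2. *$\|X'-(x'+\sigma'(\theta)u,\ h'(\theta))\|\le\varepsilon$.*
3. *$\langle U(t),X(s)-X(t)\rangle\le\big(R\,\alpha(\theta(t))+\varepsilon\big)\|X(s)-X(t)\|$ for all $s<t$.*

*Moreover, $A$ can be chosen below any given positive continuous function.*

*Proof.* Let $\delta>0$ be small. Below, $C$ denotes constants that depend only on the pattern. Call a pair $s<t$ *near* if
$$\langle u(t),x(t)-x(s)\rangle\ge(1-\delta)(t-s),$$
and *far* otherwise.

Every point of $J$ has a neighbourhood in which all pairs are near. Since $x$ is a homeomorphism onto its image, the infimum of $\|x(t)-x(s)\|$ over far pairs containing a given time is locally bounded away from zero. We can therefore choose a smooth $A>0$ such that $A$, $|A'|$ and $A\|u'\|$ are at most δ, and
$$A(s),\,A(t)\le\delta\|x(t)-x(s)\|\qquad\text{for every far pair.}$$
For instance, take a locally finite partition of unity with compact supports, and sum its members with sufficiently small positive weights. This also allows any further positive continuous upper bound on $A$. Property 2 and the distance bound in property 1 now hold for small δ.

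*Far pairs.* The vector $X(t)-X(s)$ differs from $(x(t)-x(s),0)$ by at most $C\delta\|x(t)-x(s)\|$. For small δ, this gives property 3 and $\|X(t)-X(s)\|\ge\frac12\|x(t)-x(s)\|$.

*Near pairs.* Let $A_*=\min_{[s,t]}A$, and write $\sigma_t=\sigma(\theta(t))$, and likewise for $\alpha,h,p$. Both $A$ and $Au$ are $2\delta$-Lipschitz, so
$$\langle U(t),X(t)-X(s)\rangle\ge\alpha_t(t-s)+A_*\big[\alpha_t(\sigma_t-\sigma_s)+\langle p_t,h_t-h_s\rangle\big]-C\delta(t-s).$$
By (8), the bracket is at least $-(\alpha_t-\kappa)(\theta(t)-\theta(s))$. Also $A_*(\theta(t)-\theta(s))\le t-s$. Hence, for small δ,
$$\langle U(t),X(t)-X(s)\rangle\ge\kappa(t-s)/2.$$
This gives property 3, as well as $\|X(t)-X(s)\|\ge(t-s)/C$.

The two lower bounds on $\|X(t)-X(s)\|$ give the rest of property 1. ∎

**Lemma A.4.** *Let $0<\alpha\le1$. A framed curve of type $(R,c)$ in $\mathbb R^n$ is a uniform limit of framed curves of type $(\alpha R,\sqrt{\alpha c/3})$ in $\mathbb R^{n+2}$.*

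*Proof.* Put $\beta=2\sqrt{\alpha c}$. Use the pattern with constant α and
$$\sigma=0,\qquad h(t)=e^{it}/c,\qquad p(t)=(1+i\beta)e^{it}.$$
With $\tau=t-s$, the left side of (8) is $\alpha\tau+(1-\cos\tau+\beta\sin\tau)/c$. For $\tau\le\pi$ this is at least $\alpha\tau$. For $\tau\ge\pi$ it is at least
$$\alpha\tau-\frac{\beta^2}{2c}=\alpha(\tau-2)\ge\frac{\alpha\tau}3.$$
So Lemma A.3 applies, and we frame $X$ by $U/\|U\|$.

The norm $\|U\|=\sqrt{\alpha^2+1+\beta^2}$ is a constant in $(1,\sqrt6]$. Property 3 thus gives the error $\alpha R$ for small ε. Property 2 gives
$$\frac{\langle U,X'\rangle}{\|U\|\|X'\|}\ge\frac{\alpha+\beta/c-\sqrt6\,\varepsilon}{\sqrt6\,(\sqrt2/c+\varepsilon)}\ge\frac\beta{\sqrt{12}}=\sqrt{\frac{\alpha c}3}$$
for small ε. ∎

A *coil of speed η* in $\mathbb R^{1+m}$ is a $C^1$ curve $G(t)=(t+\sigma(t),h(t))$, $t\in\mathbb R$, where σ and $h$ have a common period, $1+\sigma'>0$ and $\|G'\|=\eta$. We also require, for some $\kappa>0$,
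$$\langle G'(t),G(t)-G(s)\rangle\ge\kappa(t-s)\qquad(s<t). \tag{9}$$

**Lemma A.5.** *For every $\eta_0<2^m$ there is a coil in $\mathbb R^{1+m}$ of speed at least $\eta_0$.*

*Proof.* **A planar curve.** Concatenate the cycloid arcs
$$P_k(\phi)=\Big(k+\sin^2\phi,\ (-1)^k\big(\phi-\sin\phi\cos\phi-\tfrac\pi4\big)\Big),\qquad0\le\phi\le\tfrac\pi2,\quad k\in\mathbb Z.$$
Since $P_k'(\phi)=2\sin\phi\,(\cos\phi,(-1)^k\sin\phi)$, each arc has length 2 and advances by 1 horizontally.

We claim that the tangent has a nonnegative inner product with every chord arriving from an earlier point. By symmetry, it suffices to consider the point $P_0(\phi)$, with tangent $v=(\cos\phi,\sin\phi)$.

- On the arcs $P_0$ and $P_{-2}$, the function $\langle v,\cdot\rangle$ is nondecreasing.
- On $P_{-1}$, its derivative at ψ is $2\sin\psi\cos(\phi+\psi)$, so it is largest at $\psi=\pi/2-\phi$. The vector $P_0(\phi)-P_{-1}(\pi/2-\phi)=2\sin\phi\,(\sin\phi,-\cos\phi)$ is orthogonal to $v$.
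- All earlier arcs are translates of $P_{-1}$ and $P_{-2}$ to the left.

These three facts prove the claim.

**Slowing down at the corners.** Fix $0<\delta<1$. Traverse each arc in time $1+\delta$ according to
$$\frac{dt}{d\phi}=\sin2\phi+\frac\delta{\pi\sqrt{\phi(\pi/2-\phi)}}.$$
The velocity vanishes at the junctions, so we obtain a $C^1$ curve $(\tau(t),\zeta_0(t))$ with $0\le\tau'\le1$. By the claim,
$$\zeta_0'(t)(\zeta_0(t)-\zeta_0(s))\ge-\tau'(t)(\tau(t)-\tau(s))\ge-(t-s).$$
Thus $\zeta=\sqrt{1-\delta}\,\zeta_0$ is a periodic $C^1$ function with
$$\zeta'(t)(\zeta(t)-\zeta(s))\ge-(1-\delta)(t-s)\qquad(s<t). \tag{10}$$
Since each arc has length 2, the mean of $\sqrt{1+\zeta'^2}$ is at least $2\sqrt{1-\delta}/(1+\delta)$.

**Induction on $m$.** For $m=0$ take $G(t)=t$. Given a coil $G$ of speed η, put
$$\tilde G(t)=\big(G(t),\ \eta A\,\zeta(t/A)\big).$$
Here $A>0$ is a small constant, chosen so that the period of $G$ is also a period of $\zeta(\cdot/A)$.

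By uniform continuity of $G'$, there is $\tau_0>0$ such that the left side of (9) is at least $(1-\delta/2)\eta^2(t-s)$ whenever $t-s\le\tau_0$. By (10), the new coordinate adds at least $-(1-\delta)\eta^2(t-s)$. For $t-s\ge\tau_0$ we use instead that it adds at least $-CA$, with $C$ independent of $A$. For small $A$ this is at least $-\kappa(t-s)/2$.

So $\tilde G$ satisfies (9) with a smaller κ, and its mean speed is at least $2\eta\sqrt{1-\delta}/(1+\delta)$. Reparametrizing at constant speed with the same period gives a coil. Taking δ small enough at each of the $m$ steps proves the lemma. ∎

#### A.2.3 Completion of the proof

Start from type $(1,1)$. Apply Lemma A.4 once with $\alpha=2^{-m}$, and then $\lceil\log_2m\rceil-1$ times with $\alpha=1$. After $j$ applications the type is $(2^{-m},c_j)$, where
$$3c_1\ge2^{-m/2},\qquad3c_{j+1}=\sqrt{3c_j}.$$
Hence $3c_j\ge2^{-m/2^j}$. We end with a framed curve $(x,u)$ of type $(R,1/6)$, where $R=2^{-m}$. Its sideways motion $x'-u$ is orthogonal to $u$ and has norm at most $S=\sqrt{35}$.

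By Lemma A.5, there is a coil $(t+\sigma,h)$ in $\mathbb R^{1+m}$ of speed $\eta\ge\frac78\,2^m$. With $\alpha=1+\sigma'$ and $p=h'$, inequality (9) is exactly (8), and we may decrease κ so that $\alpha\ge\kappa$. Lemma A.3 gives a $C^1$ curve $X$ with
$$\|U\|=\eta,\qquad\alpha\le\eta,\qquad\|X'-U-(x'-u,0)\|\le\varepsilon.$$
The vector $(x'-u,0)$ is orthogonal to $U$, so $\|X'\|\ge\eta-\varepsilon$. By property 3, for $s<t$,
$$\frac{\langle X'(t),X(s)-X(t)\rangle}{\|X'(t)\|\,\|X(s)-X(t)\|}\le\frac{R\eta+S+2\varepsilon}{\eta-\varepsilon}.$$
As $\varepsilon\to0$, the right side tends to
$$R+\frac S\eta\le\Big(1+\tfrac87\sqrt{35}\Big)2^{-m}<2^{3-m}.$$
We have added $m+2\lceil\log_2m\rceil$ dimensions, and each step moves the curve by an arbitrarily small amount. Returning to the original parameter proves the theorem. ∎

#### A.2.4 Proof of Corollary 4.2.1

Let $m=d-2-2\lceil\log_2d\rceil$, so that $2^{3-m}\le128\,d^2\,2^{-d}$. If $m<2$, this bound exceeds 1, and $\lambda_d\le1$ trivially.

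Otherwise, apply Theorem 4.2 with $\varepsilon=1/2$ to the embedded spiral $(1+e^t)e^{it}$, $t\le0$. The resulting eel lies in at most $d$ dimensions and is bounded. It travels a distance of at least 1 in every time interval of length π. ∎

### A.3 Proof of Theorem 4.3

We use the elementary inequality
$$-\sin\tau\le\tfrac29\,\tau\qquad(\tau\ge0), \tag{11}$$
which holds because the minimum of $\sin\tau/\tau$ is $-0.2172\ldots$

**The curve in dimension three.** Fix $0<\varepsilon<1/2$, put $b_0=1/\sqrt{10}$, and take the heights $z_j=(-1)^j$. For $t\le0$ define
$$Y(t)=\big(z(t),\ r(t)e^{it}\big),\qquad r'=a\,r,\qquad z'=b\,r,\qquad r>0,$$
where $a\ge0$ and $b$ are smooth and $|b|\le b_0$. We require times $0=t_1>t_2>\cdots$, with disjoint windows $[t_j-9,t_j]$, such that:

- $a=0$ outside the windows, $a\ge1$ on $[t_j-8,t_j-1]$, and $\int_{t_j-2}^{t_j-1}a\ge\log(1/\varepsilon)$;
- $|b|=b_0$ outside the intervals $F_j=[t_j-4,t_j-2]$;
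- $z(t_j)=z_j$ and $r(t_j)\le2^{-j}\min\{1,|z_{j+1}-z_j|\}/9$.

These are chosen recursively, going backward in time. Inside window $j$, the height changes by less than $|z_{j+1}-z_j|$. To the left of $F_j$, give $b$ the sign of $z_j-z_{j+1}$. Then, to the left of the window, the height moves linearly toward $z_{j+1}$, and we let $t_{j+1}$ be the time at which it arrives. Taking $a$ large in window $j$ makes $r(t_{j+1})$ as small as required.

The curve is bounded, has infinite length, and has no limit at $-\infty$. It is injective, because $r$ is nondecreasing and $z$ is strictly monotone on every interval where $r$ is constant. It is embedded because $r(t)\to0$ as $t\to-\infty$.

**The eel inequality.** Fix $s<t$ and rescale space so that $r(t)=1$. Write
$$\tau=t-s,\quad\varrho=r(s)\le1,\quad Z=z(t)-z(s),\quad y=-\varrho\sin\tau,\quad D=\|Y(t)-Y(s)\|.$$
Then
$$\langle Y'(t),Y(s)-Y(t)\rangle=-b(t)Z-a(t)(1-\varrho\cos\tau)+y. \tag{12}$$
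We claim that this is at most $(|b(t)|+2\varepsilon)D$. The claim is clear if $y\le0$, so assume $y>0$, which forces $\tau>\pi$. There are three cases.

1. *The time $t$ lies in some $[t_j-4,t_j-1]$.* Then $a\ge1$ on $[t-\pi,t]$, so $\varrho<1/2$. Hence $a(t)(1-\varrho\cos\tau)\ge1-\varrho\ge y$, and the claim follows.

2. *Case 1 fails and $[s,t]$ meets some $F_j$.* Then $[s,t]$ contains $[t_j-2,t_j-1]$. So $\varrho\le\varepsilon$ and $D\ge1/2$, which gives $y\le2\varepsilon D$.

3. *The interval $[s,t]$ meets no $F_j$.* Then $b$ is constant on it, so $b(t)Z=b_0|Z|$. By (11), $|Z|\ge b_0\varrho\tau\ge\frac92b_0y$. Since $|Z|$ and $y$ are the sizes of orthogonal components of the same chord,
$$b_0|Z|+b_0D\ge b_0|Z|+b_0\sqrt{Z^2+y^2}\ge\tfrac9{20}\,y+\tfrac{11}{20}\,y=y.$$
Thus (12) is at most $b_0D$.

Finally, $\|Y'\|\ge\sqrt{1+b^2}$ and $b_0/\sqrt{1+b_0^2}=1/\sqrt{11}$. Hence $Y$ is a $(1/\sqrt{11}+2\varepsilon)$-eel.

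**Higher dimensions.** A smooth embedded λ-eel, framed by its unit tangent, has type $(\lambda,1)$. Consider a pattern with $\sigma=0$, $\alpha=1$, $p=h'$ and constant $\|h'\|=v$. Applying Lemma A.3 with tolerance $\varepsilon'$ gives an eel with error
$$\frac{\lambda+2\varepsilon'}{\sqrt{1+v^2}-\varepsilon'}.$$
The original coordinates are unchanged, so infinite length and the absence of a limit are preserved. Two such patterns are available.

- The circle $h(t)=2e^{it}$ satisfies (8), since $\tau+4\sin\tau\ge\tau/9$ by (11). It adds two dimensions, preserves smoothness, and divides the error by a factor arbitrarily close to $\sqrt5$.
- A triangle wave with slopes $\pm v$, where $v<1$, satisfies (8) with $\kappa=1-v^2$. It adds one dimension and divides the error by a factor arbitrarily close to $\sqrt2$.

Apply the circle $\lfloor(d-3)/2\rfloor$ times, followed by the triangle wave if $d$ is even. Since $5\ge4$, every error above $(11\cdot2^{d-3})^{-1/2}$ is attained. ∎

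**Remark (compact intervals).** The construction works for any bounded heights whose successive differences alternate in sign. Take $z_j=j^{-1/2}+(-1)^j/j$, so that $\sum_j|z_{j+1}-z_j|=\infty$, and keep every winding amplitude below $r$. Reparametrize on $(0,1]$ so that $t_j$ becomes $j^{-1/2}$. The curve then extends injectively to $[0,1]$ by the value $0$, with right derivative $(1,0,\dots,0)$ there. By continuity it is still a λ-eel, and its length is infinite.
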